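\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{expl}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\MIN}{\operatorname{MIN}}
\newcommand{\argmin}{\operatorname{argmin}}

\begin{document}
\title[An Optimal Telescoping Bregmanian Method]{An Optimal Telescoping Bregmanian Method and the Price of Not Knowing the Right Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider composite convex minimization in a reflexive Banach space, where the constraint set is an increasing union of convex sets $S_j$. On $S_j$ the gradient of the smooth term is $L_j$-Lipschitz, the Bregman function is $\mu_j$-strongly convex, and the divergence from the initial point is at most $D_j$. These constants may deteriorate arbitrarily fast. We present a method whose error relative to $S_j$, after $k\geq 92j$ steps, is at most an absolute constant times $L_jD_j/(\mu_jk^2)$, for all $j$ at once. This order cannot be improved even if $j$ is known. If a minimizer exists, then the error is $o(1/k^2)$ and the iterates converge in norm. The non-asymptotic bound extends to H\"older gradients and uniformly convex Bregman functions. We also prove that $D_j$ cannot be replaced by the divergence of the minimizer: with $m$ sets, this replacement costs deterministic methods a factor of exact order $m^2$.
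\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background}
Many convex problems ask for the minimum of a sum $F=f+g$ over a closed and convex set $C$, where $f$ is differentiable but $f'$ has no global Lipschitz constant. Reem, Reich and De Pierro \cite{RRD} proposed to exhaust $C$ by a \emph{telescopic sequence} $S_1\subseteq S_2\subseteq\cdots$, such that on each $S_j$ the gradient $f'$ is $L_j$-Lipschitz and a given function $b$ is $\mu_j$-strongly convex. Their method, TEPROG, takes its $k$-th Bregman proximal gradient step over $S_k$. Their main result \cite[Theorem 6.1]{RRD} states that if a minimizer $x_{\min}$ lies in $S_{k_0}$, then
\begin{equation}\label{eq:RRD}
F(x_{k+1})-F(x_{\min})\leq\frac{\tau_{k+1}B(x_{\min},x_{k_0})}{(k+1-k_0)\mu_{k+1}},\qquad k\geq k_0.
\end{equation}
Here $B$ is the Bregman divergence of $b$, and $\tau_k$ bounds the Lipschitz estimate used on $S_k$. The values therefore converge under the growth condition $\tau_k/(k\mu_k)\to0$. The minimizers are assumed to be interior to $\dom(b)$. Weak convergence of the iterates is obtained if, in addition, $B$ has bounded level-sets and the so-called limiting difference property.

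The constants in \eqref{eq:RRD} belong to the current set, even when a minimizer lies in a much smaller set $S_j$. A user who knew $j$ would run an accelerated method on $S_j$ and obtain the error $O(L_jD_j/(\mu_jk^2))$, where $D_j$ bounds the divergence from the initial point on $S_j$. A user who does not know $j$ can divide the $k$ steps among the sets, but then loses a factor which is unbounded in $j$. This paper determines when such a loss is necessary.

\subsection{Contributions}
Our first result is that the loss can be avoided. We introduce a method, TESA (telescopic search with acceleration), which satisfies
\begin{equation}\label{eq:intro}
F(x_k)-\min_{S_j}F\leq c\,\frac{L_jD_j}{\mu_jk^2}\qquad\text{for all }j\in\N\text{ and }k\geq92j,
\end{equation}
with an absolute constant $c$ and with no growth condition (Theorem \ref{thm:main} and Corollary \ref{cor:lossless}). The result extends, with the optimal exponent, to H\"older gradients and uniformly convex $b$. The new ingredient is a search over the sets in which each round discards a third of the candidates and the costs of all rounds sum to a constant multiple of the cost of one run.

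Second, on every problem covered by \cite[Theorem 6.1]{RRD}, TESA has error $o(1/k^2)$ and converges in norm to a minimizer (Corollary \ref{cor:RRD}). This needs neither the growth condition, nor the two hypotheses on $B$, nor any interiority of the minimizers or of the proximal points. It also needs no knowledge of $L_j$ or $\mu_j$.

Third, in view of \eqref{eq:RRD} one may hope to replace $D_j$ in \eqref{eq:intro} by $B(x_{\min},x_0)$. We prove that no deterministic first-order method achieves this. Up to absolute constants, such a bound with additional factors $W_j$ is attainable if and only if $\sum_jW_j^{-1/2}\leq1$ (Theorem \ref{thm:price} and Remark \ref{rem:Kraft}).

TESA solves subproblems of the same form as TEPROG, but it is a different method. We make no new claim about the iterates of TEPROG.

\subsection{Paper layout}
Section \ref{sec:lit} discusses related work and Section \ref{sec:model} gives a motivating problem. Sections \ref{sec:not} and \ref{sec:method} contain the notation, the assumptions and the method. The results are stated in Section \ref{sec:results}, illustrated in Section \ref{sec:ex} and proved in Section \ref{sec:proofs}. Concluding remarks and a short appendix follow.

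\section{Further Comparison to the Literature}\label{sec:lit}
Acceleration under local smoothness is known in Euclidean spaces. Lu and Mei \cite[Theorem 2]{LM} obtain the rate $O(1/k^2)$. Their constant involves the Lipschitz constant of $f'$ on an enlarged ball, whose radius itself depends on the Lipschitz constant on a first ball. Methods which adapt to unknown smoothness, distance or growth parameters appear in \cite{JTZ,LL,RXD}. Ou, Latafat and Themelis \cite{OLT} prove convergence of non-accelerated Bregman methods under local relative smoothness in finite dimensions. In contrast, \eqref{eq:intro} uses no constant from outside $S_j$, although $S_j$ may have empty interior and the minimizer may lie on its boundary. We know of no earlier bound of this kind.

Dividing a computational budget among nested classes is studied in statistical model selection by Agarwal, Bartlett and Duchi \cite{ABD}. Carmon and Hinder \cite{CH} prove lower bounds on the price of adaptivity in nonsmooth stochastic optimization. Our lower bound concerns smooth functions and exact gradients.

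For globally Lipschitz gradients in Hilbert spaces, Shehu \cite{Shehu} obtains norm convergence together with the rate $o(1/k^2)$ by means of a vanishing Tikhonov term. Lemma \ref{lem:strong} below rests on the same selection principle, in a dual averaging form which needs no inner product.

Several of our tools are borrowed. The inner procedure is an accelerated dual averaging scheme in the tradition of \cite{AT,Nes05,Tseng}, and universality in the H\"older exponent goes back to Nesterov \cite{Nes15}. Raising the regularization weight by the observed error is an idea from online learning \cite{OP}, used for universal gradient methods in \cite{RKWAC}. Contracted objective functions are used by Doikov and Nesterov \cite{DN}; here they serve as cheap tests of larger sets. The lower bound builds on the resisting oracles of Nemirovski and Yudin \cite{NY} and on the smoothed maxima of Guzm\'an and Nemirovski \cite{GN}.

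\section{A Model Problem}\label{sec:model}
Given a nonzero matrix $A$, counts $c_i\geq0$ and $\lambda>0$, sparse Poisson regression asks for a minimizer over $\R^N$ of
\begin{equation}\label{eq:model}
F(x):=\sum_i\bigl(e^{(Ax)_i}-c_i(Ax)_i\bigr)+\lambda\|x\|_1.
\end{equation}
On the Euclidean ball of radius $R$ about the origin, the gradient of the smooth term has the Lipschitz constant $L(R):=\|A\|^2e^{\|A\|R}$. With these constants, \eqref{eq:RRD} forces the radii of the sets to grow at most logarithmically. A bound in terms of $L(2R)$ is also much weaker than one in terms of $L(R)$. Example \ref{ex:balls} gives a bound in terms of $L(\|x_{\min}\|)$.

\section{Notation and Definitions}\label{sec:not}
Throughout, $X$ is a real reflexive Banach space with dual $X^*$. The function $b:X\to\,]-\infty,\infty]$ is convex, lower semicontinuous, and G\^ateaux differentiable on the nonempty interior $U$ of $\dom(b)$. Its Bregman divergence is
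\[
B(x,y):=b(x)-b(y)-\langle b'(y),x-y\rangle,\qquad x\in\dom(b),\ y\in U.
\]
The set $C\subseteq\dom(b)$ is closed and convex. The functions $f:C\to\R$ and $g:C\to\,]-\infty,\infty]$ are convex and lower semicontinuous, $F:=f+g$, and $\MIN(F)$ is the set of minimizers of $F$ on $C$. We fix $x_0\in C\cap U$ and put $h:=B(\cdot,x_0)$, so that $h\geq0=h(x_0)$. We write $[r]_+:=\max\{r,0\}$ and agree that $0\cdot\infty=0$.

\section{TESA: a Telescopic Search with Acceleration}\label{sec:method}
\begin{assumption}\label{as:tel}
The sets $S_1\subseteq S_2\subseteq\cdots$ are closed and convex, their union is $C$, $x_0\in S_1$, and $g$ is finite somewhere on $S_1$. There are a mapping $f':C\to X^*$, exponents $1<p\leq2\leq q<\infty$, and positive numbers $L_j,\mu_j$ such that for all $x,y\in S_j$ and $\tau\in[0,1]$,
\begin{gather}
0\leq f(x)-f(y)-\langle f'(y),x-y\rangle\leq\frac{L_j}{p}\|x-y\|^p,\label{eq:smooth}\\
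b(\tau x+(1-\tau)y)\leq\tau b(x)+(1-\tau)b(y)-\tau(1-\tau)\frac{\mu_j}{q}\|x-y\|^q.\label{eq:uc}
\end{gather}
\end{assumption}

\begin{assumption}\label{as:D}
We are given numbers $D_j>0$ such that $h\leq D_j$ on $S_j$.
\end{assumption}

The hypotheses of \cite{RRD} imply Assumption \ref{as:tel} with $p=q=2$ (see Section \ref{sec:app}). Assumption \ref{as:D} can always be arranged, at the cost of one more constraint in the subproblems. Indeed, choose $D_1>0$ with $D_1\geq h(u)$ for some $u\in S_1\cap\dom(g)$, and replace $S_j$ by
\begin{equation}\label{eq:trunc}
S_j\cap\{x: h(x)\leq D_j\},\qquad D_j:=2^{j-1}D_1.
\end{equation}
These sets still satisfy Assumption \ref{as:tel}. We put
\[
F_j:=\min_{S_j}F,\qquad K_j:=L_j\Bigl(\frac{D_j}{\mu_j}\Bigr)^{p/q},\qquad\rho:=p+\frac pq-1\in\,]0,2].
\]
The minimum is attained by Lemma \ref{lem:growth}. If $p=q=2$, then $K_j=L_jD_j/\mu_j$ and $\rho=2$.

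The method has one parameter $\gamma>0$. It does not use $L_j$, $\mu_j$, $p$ or $q$. Its inner procedure works on a copy of $S_j$ which is contracted towards a base point.

\begin{alg}\label{alg:acc}{\bf The procedure $\mathrm{ACC}(j,\bar x,\theta,t)$:}\\
{\bf Input:} $j,t\in\N$, $\theta\in\,]0,1]$ and $\bar x\in S_j$, where $g(\bar x)<\infty$ if $\theta<1$.\\
{\bf Initialization:} For $z\in S_j$ let $\phi(z):=f((1-\theta)\bar x+\theta z)$, $\phi'(z):=\theta f'((1-\theta)\bar x+\theta z)$ and $\hat h(z):=h(z)/D_j$. Let $v_0:=z_0:=x_0$, $H_0:=H_1:=\theta^2\gamma$ and $\Psi_0:=H_0\hat h$.\\
{\bf Step $s$, $1\leq s\leq t$:} With $a_s:=s^3-(s-1)^3$ and $\tau_s:=a_s/s^3$, let
\begin{align*}
y_s&:=(1-\tau_s)v_{s-1}+\tau_sz_{s-1},& \ell_s&:=\phi(y_s)+\langle\phi'(y_s),\cdot-y_s\rangle,\\
\Psi_s&:=\sum_{r=1}^sa_r(\ell_r+\theta g)+(s+1)H_s\hat h,& z_s&:=\argmin_{S_j}\Psi_s,
\end{align*}
and then
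\begin{align*}
v_s&:=(1-\tau_s)v_{s-1}+\tau_sz_s,\\
\delta_s&:=\bigl[s^3(\phi(v_s)-\ell_s(v_s))-\Psi_{s-1}(z_s)+\Psi_{s-1}(z_{s-1})\bigr]_+,\\
H_{s+1}&:=H_s+\delta_s/s.
\end{align*}
{\bf Output:} the point $w:=(1-\theta)\bar x+\theta v_t\in S_j$ and the number $e:=3H_{t+1}/t^2$.
\end{alg}

A \emph{step} always means a step of ACC. It needs one value of $f'$, a bounded number of function values, and one minimization over $S_j$ of the sum of a linear function, $g$, and a positive multiple of $B(\cdot,x_0)$.

\begin{alg}\label{alg:tesa}{\bf TESA:} Perform the following stage for $n=1,2,4,8,\ldots$\\
{\bf Search:} Let $I:=\{1,\ldots,n\}$. While $I\neq\emptyset$, perform the following round.
\begin{enumerate}[(1)]
\item Let $d:=\lceil|I|/3\rceil$, $t:=\lceil n/d^2\rceil$ and $\theta:=2^{(1-d)/2}$. Let $I^-$ consist of the $d$ smallest elements of $I$, let $I^+$ consist of the $d$ largest ones, and let $i:=\max I^-$.
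\item Let $(\bar w,\bar e)$ be the output of $\mathrm{ACC}(i,x_0,1,t)$.
\item For each $j\in I^+$, let $w_j$ be the point returned by $\mathrm{ACC}(j,\bar w,\theta,t)$.
\item If $F(w_j)\leq F(\bar w)-\bar e$ for some $j\in I^+$, remove $I^-$ from $I$. Otherwise remove $I^+$.
\end{enumerate}
Let $w^{(n)}$ have the least value of $F$ among all the points returned in these rounds.\\
{\bf Selection:} For $1\leq j\leq n$, let $u_j^{(n)}$ be the point returned by $\mathrm{ACC}(j,x_0,1,\lceil n/j^2\rceil)$. The output of the stage is $u_j^{(n)}$ for the least $j$ satisfying
\begin{equation}\label{eq:select}
F(u_j^{(n)})\leq F(w^{(n)})+\gamma/n^2.
\end{equation}
If there is no such $j$, then the output is $w^{(n)}$.
\end{alg}

We denote by $x_k$ the output of the last stage completed within the first $k$ steps, with $x_k:=x_0$ if there is none. Thus $k$ counts every gradient evaluation and every subproblem.

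\begin{remark}
The search exploits a difference in scaling. By convexity, contraction by $\theta$ retains at least a fraction $\theta$ of the improvement which $S_j$ offers over $\bar w$. It multiplies the error of ACC by the smaller factor $\theta^p$. A short run therefore either beats everything in the small set $S_i$, or shows that the large set $S_j$ offers little.
\end{remark}

\section{The Convergence Theorem, Its Corollaries and a Lower Bound}\label{sec:results}
\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:tel} and \ref{as:D} hold, and let $(x_k)$ be generated by TESA.
\begin{enumerate}[(a)]
\item Let $(\Gamma_j)$ be any sequence such that $\Gamma_1\geq\gamma$, $\Gamma_j\geq K_j$ and $\Gamma_{j+1}\geq2\Gamma_j$ for all $j$. Then
\begin{equation}\label{eq:main}
F(x_k)-F_j\leq c_p\frac{\Gamma_j}{k^\rho}\qquad\text{for all }j\in\N\text{ and }k\geq92j,
\end{equation}
where $c_p$ depends only on $p$. In particular, $F(x_k)\to\inf_CF$.
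\item Suppose that $p=q=2$ and $\MIN(F)\neq\emptyset$, and let $j_*$ be the least $j$ for which $S_j$ meets $\MIN(F)$. Then $F(x_k)-\min_CF=o(1/k^2)$, and $(x_k)$ converges in norm to the unique minimizer of $B(\cdot,x_0)$ on $S_{j_*}\cap\MIN(F)$.
\end{enumerate}
\end{thm}

If $K_{j+1}\geq2K_j$ for all $j$ and $\gamma\leq K_1$, then we can take $\Gamma_j=K_j$. If the $K_j$ grow more slowly, then it suffices to skip some of the sets.

\begin{cor}\label{cor:lossless}
Suppose that Assumptions \ref{as:tel} and \ref{as:D} hold, that $L_j$, $D_j$ and $1/\mu_j$ are nondecreasing, and that the numbers $K_j$ are known. Then TESA, applied with $\gamma:=K_1$ to a coarser telescopic sequence determined by $(K_j)$, satisfies
\[
F(x_k)-F_j\leq2c_p\frac{K_j}{k^\rho}\qquad\text{for all }j\in\N\text{ and }k\geq92\min\bigl\{j,\,1+\lceil\log_2(K_j/K_1)\rceil\bigr\}.
\]
\end{cor}

\begin{cor}\label{cor:RRD}
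Consider the setting of \cite[Section 5]{RRD}. Of the four numbered assumptions there, retain only Assumption 5.2 (the telescopic sequence) and Assumption 5.3 (Lipschitz continuity of $f'$ on each $S_j\cap U$), and suppose that $\MIN(F)\neq\emptyset$. Then TESA, applied to the sets \eqref{eq:trunc} with any $x_0\in S_1\cap U$ and any $\gamma>0$, converges in norm to a minimizer, and $F(x_k)-\min_CF=o(1/k^2)$.
\end{cor}

\begin{remark}
The order $K_j/k^\rho$ is optimal even when $j$ is known. On the ball of radius $R$ in $\ell_q^N$ with $N\geq k$, every deterministic method which makes $k$ oracle calls has worst-case error at least $c(q)LR^p/k^\rho$ over the convex functions whose gradient is $(p-1)$-H\"older with constant $L$ \cite{GN}. For this ball, $x_0=0$ and $b=\|\cdot\|_q^q/q$, the number $K_j$ is of order $LR^p$.
\end{remark}

The next theorem describes what happens when $D_j$ is replaced by the divergence of the comparison point. A \emph{deterministic method with $k$ queries} chooses points $x^1,\ldots,x^k\in X$, each as an arbitrary function of the values and gradients of $f$ at the preceding points. Its output counts as one of these points.

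\begin{thm}\label{thm:price}
Let $m\geq2$ and let $\omega_1,\ldots,\omega_m$ be positive numbers with sum $1$.
\begin{enumerate}[(a)]
\item Suppose that Assumption \ref{as:tel} holds with $p=q=2$ and with known $L_j,\mu_j$. For each $k\geq1/\min_j\omega_j$, one can compute in at most $k$ steps a point $x$ such that
\[
F(x)\leq F(u)+72\,\frac{L_jB(u,x_0)}{\mu_j(\omega_jk)^2}\qquad\text{for all }j\leq m\text{ and }u\in S_j.
\]
\item Let $X=C$ be the Hilbert space $\R\times\ell_2$, and let $b:=\frac12\|\cdot\|^2$, $\mu_j:=1$, $g:=0$ and $x_0:=(1,0)$. Let $S_j:=\{(s,y):s\geq4^{-j}\}$ for $j<m$, and $S_m:=X$. Let $\mathcal F_m$ be the class of convex differentiable functions on $X$ whose gradient is Lipschitz on $S_j$ with constant $L_j:=512^j$ for every $j\leq m$. Then for all sufficiently large $k$ and every deterministic method with $k$ queries, there are $f\in\mathcal F_m$, $j\leq m$ and a global minimizer $u\in S_j$ of $f$ such that
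\[
\min_{t\leq k}f(x^t)-f(u)\geq10^{-9}\,\frac{L_jB(u,x_0)}{\mu_j(\omega_jk)^2}>0.
\]
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:Kraft}
Part (a) is plain division of the budget, and part (b) says that no method improves on any such division by more than a constant factor for all $j$ at once. Given $W_1,\ldots,W_m>0$, put $\Sigma:=\sum_jW_j^{-1/2}$ and $\omega_j:=W_j^{-1/2}/\Sigma$. For large $k$, the best constant $c$ for which some deterministic method guarantees the error $cW_jL_jB(u,x_0)/k^2$, for every $f\in\mathcal F_m$, every $j$ and every minimizer $u\in S_j$, is then of exact order $\Sigma^2$. If all $W_j$ equal $1$, this order is $m^2$.
\end{remark}

\section{Examples}\label{sec:ex}
\begin{expl}\label{ex:balls}
Let $X=C$ be a Hilbert space, $b=\frac12\|\cdot\|^2$, $x_0=0$ and $g(0)<\infty$. Suppose that a minimizer $x_{\min}$ exists and that $f'$ is $L(R)$-Lipschitz on the ball of radius $R$ about the origin, where $L$ is positive, continuous and nondecreasing. Fix $R_1>0$, define $R_j$ by $L(R_j)R_j^2=2^{j-1}L(R_1)R_1^2$, and let $S_j$ be the ball of radius $R_j$. Take $D_j:=R_j^2/2$ and $\gamma:=K_1$. Put $R:=\max\{R_1,\|x_{\min}\|\}$. Applying \eqref{eq:main} to the first $j$ with $R_j\geq R$, we get
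\[
F(x_k)-F(x_{\min})\leq c_2\frac{L(R)R^2}{k^2}\qquad\text{for }k\geq92\Bigl(2+\log_2\frac{L(R)R^2}{L(R_1)R_1^2}\Bigr).
\]
This covers \eqref{eq:model}, for which each subproblem is solved by soft thresholding followed by a projection onto a ball.
\end{expl}

\begin{expl}
In the entropy problem \cite[Example 7.3]{RRD}, the rate obtained for TEPROG is $O(k^{-1/4})$. In \cite[Example 7.5]{RRD}, which is posed in $\ell_r$ with $1<r\leq2$, the rate obtained is slower than $O(1/k)$ and weak convergence is left open. In both problems TESA converges in norm, with error $o(1/k^2)$.
\end{expl}

\begin{expl}
In $L^r$ with $2<r<\infty$, the function $b=\|\cdot\|^r/r$ satisfies \eqref{eq:uc} with $q=r$ \cite{Xu}. If $f'$ is Lipschitz on bounded sets and a minimizer exists, then TESA on expanding balls has error $O(k^{-1-2/r})$, however fast the Lipschitz constants grow.
\end{expl}

\section{Proofs}\label{sec:proofs}
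Assumption \ref{as:tel} is in force in all the lemmas. Assumption \ref{as:D} is in force in Lemmas \ref{lem:acc}--\ref{lem:search}.

\begin{lem}\label{lem:growth}
Let $\psi$ be proper, convex and lower semicontinuous on $S_j$, and let $c>0$. Then $\Psi:=\psi+ch$ has a unique minimizer $z$ on $S_j$, and
\begin{equation}\label{eq:growth}
\Psi(u)\geq\Psi(z)+\frac{c\mu_j}{q}\|u-z\|^q,\qquad u\in S_j.
\end{equation}
If Assumption \ref{as:D} holds, then $\|u-x_0\|^q\leq qD_j/\mu_j$ on $S_j$, the set $S_j$ is weakly compact, and $F$ attains a finite minimum on it.
\end{lem}
\begin{proof}
The function $h$ differs from $b$ by an affine function, so it satisfies \eqref{eq:uc}. If $z$ is a minimizer of $\Psi$ and $0<\tau<1$, then
\[
\Psi(z)\leq\tau\Psi(u)+(1-\tau)\Psi(z)-\tau(1-\tau)\frac{c\mu_j}{q}\|u-z\|^q.
\]
Rearranging, dividing by $\tau$ and letting $\tau\to0$ gives \eqref{eq:growth}, and hence uniqueness. Since $x_0$ minimizes $h$, we obtain $h(u)\geq(\mu_j/q)\|u-x_0\|^q$ on $S_j$. As $\psi$ has a continuous affine minorant, the sublevel sets of $\Psi$ are bounded. Existence and the remaining assertions follow from reflexivity and weak lower semicontinuity.
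\end{proof}

In particular, ACC is well defined, and $g(z_s)$ and $g(v_s)$ are finite for $s\geq1$.

\begin{lem}\label{lem:basic}
In Algorithm \ref{alg:acc}, put $\Phi:=\phi+\theta g$. For every $u\in S_j\cap\dom(g)$,
\begin{multline}\label{eq:basic}
t^3\bigl(\Phi(v_t)-\Phi(u)\bigr)+(t+1)H_t\frac{\mu_j}{qD_j}\|u-z_t\|^q\\
\leq(t+1)H_t\hat h(u)-\sum_{s=1}^tH_s\hat h(z_s)+\sum_{s=1}^t\delta_s.
\end{multline}
This holds for any $D_j>0$, whether or not Assumption \ref{as:D} is satisfied.
\end{lem}
\begin{proof}
We have $s^3v_s=(s-1)^3v_{s-1}+a_sz_s$. Since $\ell_s$ is affine, $\ell_s\leq\phi$ and $g$ is convex,
\[
s^3\Phi(v_s)\leq(s-1)^3\Phi(v_{s-1})+a_s(\ell_s+\theta g)(z_s)+s^3\bigl(\phi(v_s)-\ell_s(v_s)\bigr).
\]
The sequence $(H_s)$ is nondecreasing, so $(s+1)H_s-sH_{s-1}\geq H_s$. Therefore
\[
a_s(\ell_s+\theta g)(z_s)\leq\Psi_s(z_s)-\Psi_{s-1}(z_s)-H_s\hat h(z_s).
\]
Together with the definition of $\delta_s$, these inequalities give
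\[
s^3\Phi(v_s)-(s-1)^3\Phi(v_{s-1})\leq\Psi_s(z_s)-\Psi_{s-1}(z_{s-1})-H_s\hat h(z_s)+\delta_s.
\]
Sum over $s\leq t$ and note that $\Psi_0(z_0)=0$. To conclude, apply \eqref{eq:growth} to $\Psi_t$ and use $\Psi_t(u)\leq t^3\Phi(u)+(t+1)H_t\hat h(u)$.
\end{proof}

From now on $(\Gamma_j)$ is as in Theorem \ref{thm:main}(a). Such a sequence always exists.

\begin{lem}\label{lem:acc}
In $\mathrm{ACC}(j,\bar x,\theta,t)$ we have $H_{t+1}\leq101\,\theta^p\Gamma_jt^{2-\rho}$, and the output satisfies
\begin{equation}\label{eq:acc}
F(w)\leq(1-\theta)F(\bar x)+\theta F_j+e,\qquad e\leq303\,\theta^p\Gamma_jt^{-\rho}.
\end{equation}
\end{lem}
\begin{proof}
Let $u$ minimize $F$ on $S_j$. Since $0\leq\hat h\leq1$ and $\sum_{s\leq t}\delta_s\leq tH_{t+1}$, the right-hand side of \eqref{eq:basic} is at most $3tH_{t+1}$. Hence $\Phi(v_t)\leq\Phi(u)+e$. By the convexity of $g$ and of $f$,
\[
F(w)\leq\Phi(v_t)+(1-\theta)g(\bar x)\leq\Phi(u)+(1-\theta)g(\bar x)+e\leq(1-\theta)F(\bar x)+\theta F_j+e.
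\]

It remains to bound $H_{t+1}$. Put $\alpha:=p/q\leq1$ and $\xi_s:=\mu_j\|z_s-z_{s-1}\|^q/(qD_j)$. By Lemma \ref{lem:growth},
\[
\xi_s\leq2^q\qquad\text{and}\qquad\Psi_{s-1}(z_s)-\Psi_{s-1}(z_{s-1})\geq sH_{s-1}\xi_s.
\]
We have $v_s-y_s=\tau_s(z_s-z_{s-1})$ and $\tau_s\leq3/s$. Since $3^p/p\leq9/2$ and $q^\alpha\leq q^{2/q}<2.1$, inequality \eqref{eq:smooth} yields
\[
s^3\bigl(\phi(v_s)-\ell_s(v_s)\bigr)\leq\frac{3^pq^\alpha}{p}\,\theta^pK_js^{3-p}\xi_s^\alpha\leq10\,\theta^pK_js^{3-p}\xi_s^\alpha.
\]
Thus, with $E:=10\,\theta^pK_jt^{2-p}$,
\[
H_{s+1}-H_s\leq[E\xi_s^\alpha-H_{s-1}\xi_s]_+,\qquad1\leq s\leq t.
\]
Put $M:=Et^{1-\alpha}=10\,\theta^pK_jt^{2-\rho}$. Every increment is at most $2^pE\leq4M$. If $H_{s-1}\geq M$, then the inequality $(t\xi_s)^\alpha\leq1+t\xi_s$ improves this to $H_{s+1}-H_s\leq Et^{-\alpha}=M/t$.

If there is an index $s\leq t$ with $H_{s-1}<M$, then the last such index satisfies $H_{s+1}\leq9M$, and the later increments sum to at most $M$. If there is none, then $H_{t+1}\leq H_1+M$. In both cases $H_{t+1}\leq H_1+10M$. Since $H_1=\theta^2\gamma\leq\theta^p\Gamma_j$, the claimed bounds follow.
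\end{proof}

\begin{lem}\label{lem:strong}
Let $p=q=2$, and let $P_j$ be the unique minimizer of $h$ on $\argmin_{S_j}F$. The point $v_t$ returned by $\mathrm{ACC}(j,x_0,1,t)$ satisfies $t^2(F(v_t)-F_j)\to0$ and $\|v_t-P_j\|\to0$ as $t\to\infty$.
\end{lem}
\begin{proof}
The point $P_j$ is well defined by Lemma \ref{lem:growth}. The steps of ACC do not depend on $t$, so we may consider one infinite run, in which $\Phi=F$. By Lemma \ref{lem:acc}, $F(v_t)\to F_j$ and $H_s$ increases to a finite limit $H\geq\gamma$. Consequently,
\[
\frac1t\sum_{s=1}^t\delta_s=H_{t+1}-\frac1t\sum_{s=1}^tH_s\to0.
\]
Let $\bar z_t:=t^{-1}\sum_{s\leq t}z_s$. Since $\hat h$ is convex and bounded, $t^{-1}\sum_{s\leq t}H_s\hat h(z_s)\geq H\hat h(\bar z_t)-o(1)$. Taking $u:=P_j$ in \eqref{eq:basic} and dividing by $t$, we get
\begin{equation}\label{eq:strong}
t^2\bigl(F(v_t)-F_j\bigr)+\frac{\gamma\mu_j}{2D_j}\|P_j-z_t\|^2\leq H\bigl(\hat h(P_j)-\hat h(\bar z_t)\bigr)+o(1).
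\end{equation}
From $z_s=(s^3v_s-(s-1)^3v_{s-1})/a_s$ we obtain
\[
\bar z_t=\frac{t^2}{a_t}v_t+\frac1t\sum_{s=1}^{t-1}s^3\Bigl(\frac1{a_s}-\frac1{a_{s+1}}\Bigr)v_s.
\]
The coefficients sum to $1$ and are nonnegative, since $(a_s)$ is increasing. The coefficient of each fixed $v_s$ tends to $0$. By convexity, $F(\bar z_t)\to F_j$. Hence every weak cluster point of $(\bar z_t)$ minimizes $F$ on $S_j$. Weak compactness and weak lower semicontinuity then give $\liminf\hat h(\bar z_t)\geq\hat h(P_j)$.

It follows that both nonnegative terms on the left of \eqref{eq:strong} tend to $0$. Thus $z_t\to P_j$ in norm, and so do the weighted averages $v_t=t^{-3}\sum_{s\leq t}a_sz_s$.
\end{proof}

The next lemma is the heart of the upper bound.

\begin{lem}\label{lem:search}
Stage $n$ of TESA is well defined and takes at most $23n$ steps. Moreover,
\begin{equation}\label{eq:search}
F(w^{(n)})-F_j\leq606\,M_p\Gamma_jn^{-\rho},\qquad1\leq j\leq n,
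\end{equation}
where $M_p:=\sup_{d\in\N}d^4\,2^{(1-d)(p-1)/2}<\infty$.
\end{lem}
\begin{proof}
Consider one round. The set $I$ is an interval of integers and $|I|\geq3d-2$. Hence each $j\in I^+$ satisfies $j-i\geq|I|-2d+1\geq d-1\geq0$. It follows that $\bar w\in S_i\subseteq S_j$, so the calls in (3) are legitimate, and that
\begin{equation}\label{eq:gap}
\Gamma_i\leq2^{1-d}\Gamma_j=\theta^2\Gamma_j,\qquad j\in I^+.
\end{equation}
Every index is removed in some round, so it suffices to prove \eqref{eq:search} for the indices removed in this one.

Suppose that $F(w_j)\leq F(\bar w)-\bar e$ for some $j\in I^+$. By \eqref{eq:acc}, $F(\bar w)-\bar e\leq F_i$. Since the sets are nested, $F(w^{(n)})\leq F_i\leq F_l$ for all $l\in I^-$.

Otherwise, \eqref{eq:acc} gives, for every $j\in I^+$,
\[
F(\bar w)-\bar e<F(w_j)\leq(1-\theta)F(\bar w)+\theta F_j+303\,\theta^p\Gamma_jt^{-\rho}.
\]
By \eqref{eq:acc} and \eqref{eq:gap}, $\bar e\leq303\,\theta^2\Gamma_jt^{-\rho}$. We rearrange, divide by $\theta$, and use $t\geq n/d^2$ and $\rho\leq2$ to obtain
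\[
F(\bar w)-F_j\leq303(\theta+\theta^{p-1})\Gamma_jt^{-\rho}\leq606\,d^4\theta^{p-1}\Gamma_jn^{-\rho}.
\]
This proves \eqref{eq:search}.

A round takes $(d+1)\lceil n/d^2\rceil\leq2n/d+2d$ steps and removes $d$ indices. So the numbers $d$ sum to $n$ over all the rounds. Each round multiplies $|I|$ by at most $2/3$, and $|I|\geq1$ in the last round. Counting backwards from that round,
\[
\sum\frac1d\leq3\sum\frac1{|I|}\leq3\sum_{r=0}^\infty\Bigl(\frac23\Bigr)^r=9.
\]
Thus the search takes at most $20n$ steps. The selection takes $\sum_{j\leq n}\lceil n/j^2\rceil\leq3n$ steps.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
The stages $1,2,4,\ldots,n$ take fewer than $46n$ steps in total. Let $k\geq92j$ and let $n$ be the last stage completed within $k$ steps. Stage $2n$ is not completed, so $n>k/92\geq j$. By \eqref{eq:select} and \eqref{eq:search},
\[
F(x_k)-F_j\leq606\,M_p\Gamma_jn^{-\rho}+\gamma n^{-2}\leq(606\,M_p+1)\Gamma_jn^{-\rho}.
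\]
This proves \eqref{eq:main} with $c_p:=92^2(606\,M_p+1)$. Since $\inf_jF_j=\inf_CF$, part (a) follows.

For (b), put $F_*:=\min_CF=F_{j_*}$. By \eqref{eq:search}, the right-hand side of \eqref{eq:select} tends to $F_*$. If $j<j_*$, then $F(u_j^{(n)})\geq F_j>F_*$, so \eqref{eq:select} fails for large $n$. On the other hand, Lemma \ref{lem:strong} gives
\[
F(u_{j_*}^{(n)})-F_*=o(1/n^2)\qquad\text{and}\qquad\|u_{j_*}^{(n)}-P_{j_*}\|\to0.
\]
Since $F(w^{(n)})\geq F_*$, the index $j_*$ satisfies \eqref{eq:select} for large $n$. Hence every sufficiently late stage outputs $u_{j_*}^{(n)}$. As $n>k/92$, both assertions follow.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:lossless}}]
Group the indices by the value of $\lceil\log_2(K_j/K_1)\rceil$. The nonempty groups are consecutive intervals, with values $0=\nu_1<\nu_2<\cdots$. Put $\Gamma'_r:=2^{\nu_r}K_1$. If the $r$-th group is finite, let $S'_r$ be its last set, with the constants of that set.

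If the $r$-th group is infinite, then $(K_j)$ is bounded, so $L_j$, $D_j$ and $1/\mu_j$ have finite limits. Both assumptions then hold on $C$ with the limiting constants. In this case put $S'_{r+l}:=C$ and $\Gamma'_{r+l}:=2^l\Gamma'_r$ for $l\geq0$.

Theorem \ref{thm:main}(a) applies to $(S'_r)$ and $(\Gamma'_r)$. If $j$ lies in the $r$-th group, then $S_j\subseteq S'_r$, $\Gamma'_r\leq2K_j$ and $r\leq\min\{j,1+\nu_r\}$. The assertion follows.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:RRD}}]
By Section \ref{sec:app}, Assumption \ref{as:tel} holds with $p=q=2$. The sets \eqref{eq:trunc} satisfy both assumptions, so Theorem \ref{thm:main}(b) applies.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:price}(a)}]
For each $j\leq m$, run $\mathrm{ACC}(j,x_0,1,t)$ with $t:=\lfloor\omega_jk\rfloor\geq\omega_jk/2$, with $D_j$ replaced by $1$, and with $\gamma:=9L_j/\mu_j$. We have
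\[
s^3\bigl(\phi(v_s)-\ell_s(v_s)\bigr)\leq\tfrac92sL_j\|z_s-z_{s-1}\|^2\leq\Psi_{s-1}(z_s)-\Psi_{s-1}(z_{s-1}),
\]
where the second inequality follows from \eqref{eq:growth} and $H_{s-1}\geq\gamma$. Hence $\delta_s=0$ and $H_s=\gamma$ for all $s$. Lemma \ref{lem:basic} gives $F(v_t)\leq F(u)+18L_jh(u)/(\mu_jt^2)$ for $u\in S_j$. Take the best of the $m$ points obtained.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:price}(b)}]
We construct one chain of affine functions for each set, in such a way that a query advances at most two chains. A minimizer is then placed in a set whose chain has received few queries.

All asymptotic notation refers to $k\to\infty$, with constants depending only on $m$ and $(\omega_j)$. Put $\Lambda_l:=512^lk^{3/2}$. The assertion is invariant under multiplying $f$ and all the $L_l$ by a common positive number, so we may replace $L_l$ by $1024\Lambda_l$.

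\smallskip\noindent\emph{Step 1: the affine pieces.}
The \emph{level} of $x=(s,y)$ is the least $i$ with $x\in S_i$. Put $\beta_l:=4^{-l}$, $T_l(s):=2\beta_ls-\beta_l^2$ for $1\leq l<m$, and $T_m(s):=\beta_m^2$. If $x$ has level $i$, then
\begin{equation}\label{eq:T}
T_i(s)\geq\beta_i^2,\qquad T_l(s)\leq T_i(s)-\tfrac12\beta_i^2\quad\text{for }l\notin\{i-1,i\}.
\end{equation}
The first inequality is clear. For the second there are three cases. If $l\leq i-2$, then $s<\beta_{i-1}\leq\beta_l/4$, so $T_l(s)<0$. If $i<l<m$, then $s\geq\beta_i$, so $T_i(s)-T_l(s)\geq(\beta_i-\beta_l)^2\geq\frac9{16}\beta_i^2$. If $i<l=m$, then $T_l(s)\leq\beta_i^2/16$.

For $1\leq l\leq m$ and $r\in\N$, define positive numbers
\[
n_l:=k\max_i2^{-|l-i|}\omega_i,\qquad c_{l,r}:=\frac{\beta_l^2\,r}{2(n_l+r)}<\frac{\beta_l^2}2,
\]
and $G_{l,r}$ by
\begin{equation}\label{eq:G}
G_{l,r}^2:=\frac{\Lambda_l}2(c_{l,r+1}-c_{l,r})=\frac{\Lambda_l\beta_l^2n_l}{4(n_l+r)(n_l+r+1)}.
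\end{equation}
For $r\leq k$, the numbers $G_{l,r}^2$ are of exact order $k^{1/2}$. So for large $k$ we have $n_l\geq1$ and $G_{l,r}\geq1$ for $r\leq k$, and $G:=1+\max_{l\leq m,\,r\leq k}G_{l,r}=O(k^{1/4})$. For $r\leq k$, the $r$-th \emph{piece} of chain $l$ is
\[
\psi_{l,r}(s,y):=T_l(s)-c_{l,r}+G_{l,r}\langle e_{l,r},y\rangle,
\]
where the $e_{l,r}\in\ell_2$ are orthonormal vectors chosen in Step 3. The gradient of a piece has norm at most $G$, and the gradients of two different pieces have an inner product in $[0,1]$.

\smallskip\noindent\emph{Step 2: smoothing.}
Fix a nondecreasing $C^2$ function $\zeta$ on $\R$ which satisfies $\zeta(\beta_{i-1})=512^{-i}$ for $1\leq i\leq m$ and is constant on $]-\infty,\beta_{m-1}]$ and on $[1,\infty[$. Put $\sigma:=k^{-3/2}\zeta$. Then
\begin{equation}\label{eq:sigma}
\sigma(s)\leq\frac1{\Lambda_i}\ \text{ at points of level }i,\qquad\sigma(s)\geq\frac1{512\Lambda_l}\ \text{ on }S_l.
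\end{equation}
Define $Q$ by $Q''=\frac12G^2|\sigma''|$ and $Q(0)=Q'(0)=0$. Then $Q\geq0$, the functions $Q'$ and $Q''$ are uniformly $O(1/k)$, and $Q=O(1/k)$ on $[0,1]$.

If $P$ is the maximum of a nonempty finite family of pieces, put
\begin{equation}\label{eq:env}
\varphi_P(x):=\min_{\hat x\in X}\Bigl\{P(\hat x)+\frac{\|\hat x-x\|^2}{2\sigma(s)}\Bigr\}+Q(s),\qquad x=(s,y).
\end{equation}
Let $\Pi$ be the convex hull of the gradients of these pieces, and let $P^*$ be the Fenchel conjugate of $P$. By duality,
\[
\varphi_P(x)=\max_{\pi\in\Pi}\Bigl\{\langle\pi,x\rangle-P^*(\pi)+Q(s)-\tfrac12\sigma(s)\|\pi\|^2\Bigr\}.
\]
The maximizer $\pi(x)$ is unique, the minimizer in \eqref{eq:env} is $\hat x=x-\sigma(s)\pi(x)$, and $\pi(x)\in\partial P(\hat x)$. By the choice of $Q$, the expression in braces is convex in $x$ for each $\pi\in\Pi$. So $\varphi_P$ is convex, and Danskin's theorem gives
\begin{equation}\label{eq:grad}
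\varphi_P'(x)=\pi(x)+\bigl(Q'(s)-\tfrac12\sigma'(s)\|\pi(x)\|^2\bigr)(1,0).
\end{equation}
For $x=(s,y)$ and $\tilde x=(\tilde s,\tilde y)$, the monotonicity of $\partial P$ yields
\[
\sigma(s)\|\pi(x)-\pi(\tilde x)\|\leq\|x-\tilde x\|+G|\sigma(s)-\sigma(\tilde s)|\leq(1+o(1))\|x-\tilde x\|.
\]
By \eqref{eq:sigma}, $\pi$ is $(512+o(1))\Lambda_l$-Lipschitz on $S_l$. The second summand in \eqref{eq:grad} is uniformly $O(1/k)$, and its Lipschitz constant on $S_l$ is at most
\[
\|Q''\|_\infty+\tfrac12G^2\|\sigma''\|_\infty+G\|\sigma'\|_\infty(512+o(1))\Lambda_l=o(\Lambda_l).
\]
Thus, uniformly in $P$,
\begin{equation}\label{eq:lip}
\sup_X\|\varphi_P'\|=O(k^{1/4}),\qquad\varphi_P'\text{ is }(512+o(1))\Lambda_l\text{-Lipschitz on }S_l.
\end{equation}

\smallskip\noindent\emph{Step 3: the resisting oracle.}
Start with no pieces. Suppose that the $t$-th query $x^t=(s,y)$ has level $i$. Add the next piece of chain $i$ and, if $i>1$, the next piece of chain $i-1$. Choose each new unit vector $e_{l,r}$ orthogonal to all the vectors chosen before and to the $\ell_2$-components of $x^1,\ldots,x^t$. Let $P_t$ be the maximum of the pieces added so far, and answer with $\varphi_{P_t}(x^t)$ and $\varphi_{P_t}'(x^t)$.

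Put $\varphi:=\varphi_{P_k}$. We claim that these answers equal $\varphi(x^t)$ and $\varphi'(x^t)$, and that $\varphi(x^t)>0$. Let $\hat x=x^t-\sigma(s)\pi$ be the minimizer in \eqref{eq:env} for $P_t$ at $x^t$. If $\psi_{l,r}$ was added at time $t$, then $\sigma(s)\leq1/\Lambda_l$, and \eqref{eq:G} together with $G_{l,r}\geq1$ gives
\begin{equation}\label{eq:fresh}
P_t(\hat x)\geq\psi_{l,r}(\hat x)\geq T_l(s)-c_{l,r}-\sigma(s)(1+G_{l,r}^2)\geq T_l(s)-c_{l,r+1}.
\end{equation}
Taking $l=i$, we get
\begin{equation}\label{eq:pos}
P_t(\hat x)\geq T_i(s)-\tfrac12\beta_i^2>0.
\end{equation}
Now let $\psi_{l,r'}$ be added after time $t$. Its gradient has a nonnegative inner product with $\pi$, so
\[
\psi_{l,r'}(\hat x)\leq\psi_{l,r'}(x^t)=T_l(s)-c_{l,r'}.
\]
If $l\in\{i-1,i\}$, this is at most $P_t(\hat x)$ by \eqref{eq:fresh}, because $r'\geq r+1$. For the other $l$ it is at most $P_t(\hat x)$ by \eqref{eq:T} and \eqref{eq:pos}. Hence $P_k(\hat x)=P_t(\hat x)$. Since $P_k\geq P_t$, the point $\hat x$ is also the minimizer in \eqref{eq:env} for $P_k$. The claim follows from \eqref{eq:env}, \eqref{eq:grad} and \eqref{eq:pos}.

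\smallskip\noindent\emph{Step 4: a neglected set.}
Let $t_l$ be the final number of pieces in chain $l$, so that $\sum_lt_l\leq2k$. Let $J:=\{j:n_j=\omega_jk\}$. By definition, $n_i\leq2^{|l-i|}n_l$ for all $i$ and $l$. If the maximum defining $n_l$ is attained at $i$, then this inequality reads $n_i\leq\omega_ik$, so $i\in J$ and $n_l=2^{-|l-i|}n_i$. Therefore $k\leq\sum_ln_l\leq3\sum_{j\in J}n_j$, and
\[
\sum_{j\in J}\sum_{l\geq j}2^{j-l}t_l\leq4k\leq12\sum_{j\in J}n_j.
\]
So we can fix $j\in J$ such that $t_l\leq12\cdot2^{l-j}n_j$ for all $l\geq j$. Put
\[
u:=(\beta_j,y_*)\in S_j,\qquad y_*:=-2\beta_j^2\sum_{l\geq j}\sum_{r=1}^{t_l}\frac{e_{l,r}}{G_{l,r}}.
\]
We have $T_l(\beta_j)\leq\beta_j^2$ for $l\geq j$, and $T_l(\beta_j)\leq-\beta_j^2$ for $l<j$. Hence $P_k(u)\leq-\beta_j^2$, and for large $k$,
\begin{equation}\label{eq:low}
\varphi(u)\leq P_k(u)+Q(\beta_j)\leq-\tfrac12\beta_j^2.
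\end{equation}
For $l\geq j$ we have $t_l/n_l\leq12\cdot4^{l-j}$, $n_l+t_l+1\leq14\cdot2^{l-j}n_j$ and $\Lambda_l\beta_l^2=32^{l-j}\Lambda_j\beta_j^2$. So \eqref{eq:G} gives
\[
\Lambda_j\|y_*\|^2\leq16\beta_j^2\sum_{l\geq j}32^{j-l}\,\frac{t_l(n_l+t_l+1)^2}{n_l}\leq16\cdot12\cdot14^2\cdot2\,\beta_j^2n_j^2=75264\,\beta_j^2n_j^2.
\]
Since $\Lambda_j(1-\beta_j)^2=O(k^{3/2})$ and $n_j=\omega_jk$, for large $k$ we obtain
\begin{equation}\label{eq:dist}
0<L_jB(u,x_0)=512\Lambda_j\|u-x_0\|^2\leq512\cdot10^5\,\beta_j^2(\omega_jk)^2.
\end{equation}

\smallskip\noindent\emph{Step 5: making $u$ a minimizer.}
Fix a convex nondecreasing $C^2$ function $\chi$, depending only on $j$, with $\chi(r)=r$ for $r\geq0$ and $\chi(r)=-\beta_j^2/4$ for $r\leq-\beta_j^2/2$. Put $f:=\chi\circ\varphi$. This function is convex and differentiable. By \eqref{eq:lip} and $0\leq\chi'\leq1$, the Lipschitz constant of $f'$ on each $S_l$ is at most
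\[
(512+o(1))\Lambda_l+\|\chi''\|_\infty\,O(k^{1/2})\leq1024\Lambda_l
\]
for large $k$. So $f$ belongs to the rescaled class.

Since $\varphi(x^t)>0$, the functions $f$ and $\varphi$ agree near each query. By Step 3, the method applied to $f$ therefore makes exactly the queries $x^1,\ldots,x^k$, and $f(x^t)>0$ for all $t$. By \eqref{eq:low}, $u$ is a global minimizer of $f$ and $f(u)=-\beta_j^2/4$. The error is thus at least $\beta_j^2/4$, and \eqref{eq:dist} completes the proof.
\end{proof}

\section{Conclusions}
When the error is measured by the size and the constants of a set in the telescopic sequence, not knowing the right set costs only a constant factor. When it is measured by the divergence of the minimizer, no deterministic method does essentially better than dividing its steps among the sets. In the setting of \cite{RRD}, the existence of a minimizer suffices for norm convergence with error $o(1/k^2)$.

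Our numerical constants are large, and we have not tested TESA in computations. We have proved norm convergence only for $p=q=2$, and the lower bound only for deterministic methods. We also do not know whether Corollary \ref{cor:lossless} holds without knowledge of the numbers $K_j$ when they do not grow geometrically.

\section{Appendix}\label{sec:app}
We check that the hypotheses of Corollary \ref{cor:RRD} imply Assumption \ref{as:tel} with $p=q=2$. Only \eqref{eq:smooth} needs proof. In \cite{RRD}, $f$ is convex and finite on $\dom(b)$, lower semicontinuous on $C$ and G\^ateaux differentiable on $U$, and $f'$ is Lipschitz on $S_j\cap U$ with some constant $L_j>0$. Convexity and integration along segments give \eqref{eq:smooth} on $S_j\cap U$.

For $x\in S_j$ and $0<\tau\leq1$, the point $x_\tau:=(1-\tau)x+\tau x_0$ lies in $S_j\cap U$. By the Lipschitz condition, $f'(x_\tau)$ converges in norm as $\tau\to0$. The limit does not depend on $j$ and equals $f'(x)$ if $x\in U$. We take it as the definition of $f'(x)$ otherwise. Convexity and lower semicontinuity give $f(x_\tau)\to f(x)$. Applying \eqref{eq:smooth} to $x_\tau$ and $y_\tau$ and letting $\tau\to0$, we obtain \eqref{eq:smooth} on all of $S_j$.

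\begin{thebibliography}{99}
\bibitem{ABD} A. Agarwal, P. L. Bartlett and J. C. Duchi, \emph{Oracle inequalities for computationally adaptive model selection}, arXiv:1208.0129.
\bibitem{AT} A. Auslender and M. Teboulle, \emph{Interior gradient and proximal methods for convex and conic optimization}, SIAM J. Optim. 16 (2006).
\bibitem{CH} Y. Carmon and O. Hinder, \emph{The price of adaptivity in stochastic convex optimization}, arXiv:2402.10898.
\bibitem{DN} N. Doikov and Yu. Nesterov, \emph{Contracting proximal methods for smooth convex optimization}, SIAM J. Optim. 30 (2020).
\bibitem{GN} C. Guzm\'an and A. Nemirovski, \emph{On lower complexity bounds for large-scale smooth convex optimization}, J. Complexity 31 (2015).
\bibitem{JTZ} L. Jiang, K. Tang and Z. Zhang, \emph{Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness}, arXiv:2607.11878.
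\bibitem{LL} T. Li and G. Lan, \emph{A simple uniformly optimal method without line search for convex optimization}, arXiv:2310.10082.
\bibitem{LM} Z. Lu and S. Mei, \emph{Accelerated first-order methods for convex optimization with locally Lipschitz continuous gradient}, arXiv:2206.01209.
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Nes05} Yu. Nesterov, \emph{Smooth minimization of non-smooth functions}, Math. Program. 103 (2005).
\bibitem{Nes15} Yu. Nesterov, \emph{Universal gradient methods for convex optimization problems}, Math. Program. 152 (2015).
\bibitem{OP} F. Orabona and D. P\'al, \emph{Scale-free online learning}, Theoret. Comput. Sci. 716 (2018).
\bibitem{OLT} H. Ou, P. Latafat and A. Themelis, \emph{Linesearch-free adaptive Bregman proximal gradient for convex minimization under local relative smoothness}, arXiv:2508.01353.
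\bibitem{RRD} D. Reem, S. Reich and A. De Pierro, \emph{A telescoping Bregmanian proximal gradient method without the global Lipschitz continuity assumption}, arXiv:1804.10273, version of March 19, 2019.
\bibitem{RXD} Y. Ren, H. Xu and Q. Deng, \emph{Accelerated distance-adaptive methods for H\"older smooth and convex optimization}, arXiv:2510.22135.
\bibitem{RKWAC} A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos and V. Cevher, \emph{Universal gradient methods for stochastic convex optimization}, arXiv:2402.03210.
\bibitem{Shehu} Y. Shehu, \emph{Strong hierarchical selection for inertial forward--backward at the critical Tikhonov exponent}, arXiv:2611.40145.
\bibitem{Tseng} P. Tseng, \emph{On accelerated proximal gradient methods for convex-concave optimization}, preprint, 2008.
\bibitem{Xu} H.-K. Xu, \emph{Inequalities in Banach spaces with applications}, Nonlinear Anal. 16 (1991).
\end{thebibliography}
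\end{document}
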